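\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Gradient Descent for the Kalman Gain of a Wrong Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
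\maketitle

\begin{abstract}
We study gradient descent on the innovations loss of a linear filter built from a stable model that is unrelated to the data. Tuning the gain alone attains the error of the optimal linear predictor, for every short-memory stationary process and from every stabilizing initial gain, if and only if the observability operator of the model has dense range. Every single-output model of infinite order passes this test. More generally, for any state dimension and any number of outputs, gradient descent reaches the infimum of the loss once the mismatch between model and data is below an explicit threshold that does not depend on the model. The proofs rest on splitting the innovation spectrum into a part that is uniformly close to white and a part controlled by the gradient.
\end{abstract}

\section{Introduction}

Tuning the gain of a Kalman filter by gradient descent is attractive mainly when the model is in doubt, since with a trusted model one can solve a Riccati equation instead. The natural cost is the mean-square one-step prediction error, or \emph{innovations loss}, and it can be evaluated on measurements whatever their origin. This paper asks what gradient descent on that cost achieves when the matrices $(A,C)$ inside the filter are wrong.

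The existing guarantees assume that they are right, so that only the noise covariances are unknown. Talebi, Taghvaei and Mesbahi \cite{talebi} proved convergence for the filter in predictor form. For the standard form, Belabbas and Olshevsky \cite{bo} factored the gradient into an observability Gramian and a violation of the orthogonality principle, and deduced convergence when $(A,CA)$ is observable. They name partly or wholly unknown systems as a motivation, but their factorization needs the true $(A,C)$. Simpson and Diehl \cite{simpson} proved that local minimizers of the empirical loss are consistent, and left the effect of model mismatch open. The classical unimodality theorem for ARMA models \cite{astrom} also places the true system in the model set. Experiments suggest that optimizing a filter can make up for a misspecified model \cite{greenberg}.

A separate line of work learns the system matrices as well, using a model at least as large as the true system \cite{hardt,umenberger,zheng}. In particular, \cite{hardt} showed that extra states can help projected gradient descent. It is also classical that a model with enough fixed poles can approximate any stable system \cite{ninness}, and fitting a linear readout of such a model is a convex problem. These results do not cover gain tuning. The gain acts through feedback, the loss is not convex, and a wrong model can create spurious local minima (Example \ref{ex:spurious}).

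We show that these minima disappear when the model is rich enough, however wrong it is. Our main theorem characterizes the stable models on which plain gradient descent learns the optimal linear predictor of \emph{every} short-memory process. For instance, a filter designed for a heat equation with one sensor will learn to predict any stable scalar ARMA signal observed in white noise as well as that signal's own Kalman filter does. This follows from a second theorem, which gives global convergence whenever a simple measure of mismatch is small. In finite dimensions, it implies that a model of order $O(\log(1/\epsilon))$, with arbitrary poles in a fixed smaller disk, is driven to within $\epsilon$ of the loss of the Kalman filter of an unknown stable system.

\section{Problem Statement}\label{sec:setting}

The data are a zero-mean, weakly stationary process $y_t\in\R^p$, with autocovariances and spectral density
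\[
\Gamma_k=\E[y_{t+k}y_t^\T],\qquad \Phi(z)=\sum_{k\in\mathbb Z}\Gamma_kz^k\quad(|z|=1).
\]
We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\int$ for integration against the uniform probability measure $\mu$ on the unit circle. By a short-memory process we mean one with the following property.

\begin{assumption}\label{as:data}
We have $\sum_{k\ge1}k|\Gamma_k|<\infty$, and $\Phi(z)\succeq\varphi I$ on the unit circle for some $\varphi>0$.
\end{assumption}

This assumption is in force throughout. It holds for the output of any stable finite-dimensional linear system observed in independent white noise of positive definite covariance.

The \emph{model} consists of a real Hilbert space $\cX$, of finite or infinite dimension, and bounded operators $A:\cX\to\cX$ and $C:\cX\to\R^p$ with spectral radius $\rho(A)<1$. No relation between the model and the data is assumed. A gain $L:\R^p\to\cX$ defines the filter
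\begin{align}
\delta_{t+1}&=y_{t+1}-CA\,\hat x_t,\label{eq:innov}\\
\hat x_{t+1}&=A\,\hat x_t+L\,\delta_{t+1}.\label{eq:update}
\end{align}
Gains form a Hilbert space under the Frobenius inner product. Set
\[
H=CA,\qquad F(L)=A-LH,\qquad \cS=\{L\mid\rho(F(L))<1\},\qquad \tau=\sum_{j\ge0}\|A^j\|.
\]
For $L\in\cS$ the innovations loss is $J(L)=\lim_{t\to\infty}\E|\delta_t|^2$.

Our benchmark is $J_*=\Tr\Sigma$, where $\Sigma$ is the error covariance of the best linear predictor of $y_t$ from its entire past. When the data come from a linear system, $J_*$ is the loss of the true Kalman filter. The error covariance of any linear predictor dominates $\Sigma$, and $J(L)-J_*$ is the mean-square distance between the prediction $CA\hat x_t$ and the optimal one. We will use the Wiener--Masani formula \cite{wiener},
\begin{equation}\label{eq:szego}
\log\det\Sigma=\int\log\det\Phi .
\end{equation}

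By \emph{gradient descent} we mean either the flow $\frac{d}{dt}L=-\nabla J(L)$ or the iteration $L(t+1)=L(t)-\alpha_t\nabla J(L(t))$, started in $\cS$. In the iteration, $\alpha_t$ is the largest of $1,\frac12,\frac14,\dots$ for which the new gain lies in $\cS$ and the loss falls by at least $\frac12\alpha_t|\nabla J(L(t))|^2$. We address three questions.
\begin{enumerate}
\item For which models does $J(L(t))\to J_*$ hold regardless of the data?
\item When $J_*$ is out of reach of the model, does gradient descent still reach $\inf_{\cS}J$?
\item How large must a finite-dimensional model be for its errors not to matter?
\end{enumerate}

Unstable models can be reduced to this setting. Fix a stabilizing gain $L_b$, with estimates $\hat x^b_t$ and innovations $\delta^b_t$. The difference $d_t=\hat x_t-\hat x_t^b$ obeys
\[
\delta_{t+1}=\delta^b_{t+1}-Hd_t,\qquad d_{t+1}=F(L_b)d_t+(L-L_b)\delta_{t+1}.
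\]
The proof of Theorem \ref{thm:mismatch} uses $C$ only through $H$. That theorem therefore applies with $(F(L_b),H)$ in place of $(A,H)$ and $\delta^b$ in place of $y$, provided $\delta^b$ satisfies Assumption \ref{as:data}.

\section{The Gradient of the Innovations Loss Under Mismatch}\label{sec:gradient}

A wrong model has no state estimation error, so we work with transfer functions. Functions on the circle are written $f=\sum_kf_kz^k$, with real coefficients $f_k$. We let $\|f\|_q$ be the $L^q$ norm of $|f|$, and $\langle f,g\rangle=\sum_k\Tr(g_k^\T f_k)$. The space $\cH^2$ consists of the square-integrable functions with $f_k=0$ for $k<0$. Its subspace with $f_0=0$ is $\cH_0^2$, and $P_+$ is the orthogonal projection onto $\cH_0^2$. Coefficients are $p\times p$ matrices unless we say otherwise.

The \emph{observability operator} of $(A,CA)$ sends $V:\R^p\to\cX$ to the free response
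\[
\cO V=zH(I-zA)^{-1}V=\sum_{k\ge1}CA^kV\,z^k .
\]
To a gain $L$ we attach $h=I+\cO L$ and $r=h^{-1}$. For $L\in\cS$, let $R_k=\E[\delta_{t+k}\delta_t^\T]$ in steady state. We write the spectral density of the innovations as
\[
\Phi_\delta=R_0+\Psi,\qquad \Psi=R+R^*,\qquad R=\sum_{k\ge1}R_kz^k .
\]
Thus $J(L)=\Tr R_0$, and $R=0$ exactly when the innovations are white.

\begin{theorem}\label{thm:gradient}
For every $L\in\cS$ and every direction $V$,
\begin{equation}\label{eq:gradient}
\langle\nabla J(L),V\rangle=-2\langle R,\,r\,\cO V\rangle .
\end{equation}
Moreover,
\begin{equation}\label{eq:R}
R=r\,(u-\cO V_L),\qquad\text{where}\quad u=P_+(\Phi r^*),\quad V_L=\sum_{j\ge0}A^jLR_j^\T .
\end{equation}
\end{theorem}

In the time domain, $u_k=\E[y_{t+k}\delta_t^\T]$ and $V_L=\E[\hat x_t\delta_t^\T]$. If the model is correct and has state $x_t$, then $u=\cO\E[x_t\delta_t^\T]$. In that case $R=r\,\cO K$ with $K=\E[(x_t-\hat x_t)\delta_t^\T]$, and \eqref{eq:gradient} becomes the factorization $\nabla J=-2W_oK$ of \cite{bo}, where $W_o$ is the observability Gramian of $(F(L),CA)$. If the model is wrong, $u$ need not be a free response, and part of $R$ may be invisible to the gradient. What we will exploit is that $u$ inherits the short memory of the data, however large the gain is.

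\subsection{Proof of Theorem \ref{thm:gradient}}

We first collect some elementary facts. For a number $J_0$, let
\[
\cL_0=\{L\in\cS\mid J(L)\le J_0\}.
\]

\begin{lemma}\label{lem:basic}
A gain lies in $\cS$ if and only if $\det h$ has no zero in the closed unit disk. For such a gain, with $F=F(L)$,
\begin{equation}\label{eq:closedloop}
r=I-zH(I-zF)^{-1}L,\qquad r\,\cO V=zH(I-zF)^{-1}V,\qquad\Phi_\delta=r\Phi r^*,
\end{equation}
and we have $R_0\succeq\varphi I$ and $\varphi\|r\|_2^2\le J(L)$. The set $\cS$ is open, $J$ is smooth on it, and $\cL_0$ is closed in the space of all gains.
\end{lemma}

\begin{proof}
For $|z|\le1$ we have $I-zF=(I-zA)\bigl(I+(I-zA)^{-1}L\,zH\bigr)$, and this operator is invertible exactly when $h(z)$ is. This gives the criterion. The first two formulas in \eqref{eq:closedloop} follow from the resolvent identity. The third holds because \eqref{eq:innov}--\eqref{eq:update} say that $y=h\delta$, with $z$ acting as the delay. Since $r_0=I$, we get $R_0\succeq\varphi\int rr^*\succeq\varphi I$. Openness and smoothness hold because $L\mapsto h$ is affine and continuous for the supremum norm on the disk.

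Finally, let $L$ be a limit of gains in $\cL_0$. As $h(0)=I$, Hurwitz's theorem shows that $\det h$ has no zero in the open disk. Fatou's lemma gives $\int\Tr(r\Phi r^*)\le J_0$. A zero of $\det h$ on the circle would be a pole of $r$ and would make this integral infinite. Hence $L\in\cL_0$.
\end{proof}

Comparing coefficients gives an identity that we use repeatedly. For every $g\in\cH^2$, scalar or matrix valued,
\begin{equation}\label{eq:toeplitz}
P_+\bigl((\cO V)g^*\bigr)=\cO\Bigl(\sum_{j\ge0}A^jVg_j^\T\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gradient}]
The derivative of $r$ in the direction $V$ is $-r(\cO V)r$. So the derivative of $J=\int\Tr(r\Phi r^*)$ is $-2\re\int\Tr(r(\cO V)\Phi_\delta)$. This equals the right side of \eqref{eq:gradient} because $r\,\cO V\in\cH_0^2$.

Next, $h\Phi_\delta=\Phi r^*$ gives $hR=\Phi r^*-h(R_0+R^*)$. The left side lies in $\cH_0^2$. Applying $P_+$ and using \eqref{eq:toeplitz} with $g=R_0+R$ yields $hR=u-\cO V_L$.
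\end{proof}

\section{Convergence of Gradient Descent}\label{sec:convergence}

Let $\cK$ be the closure in $\cH_0^2$ of the range of $\cO$. The following condition says that $\cK=\cH_0^2$.

\begin{assumption}\label{as:dense}
If $f_1,f_2,\ldots\in\R^p$ is square summable and $\sum_{k\ge1}f_k^\T CA^k=0$, then every $f_k$ is zero.
\end{assumption}

The condition in \cite{bo} asks that the observability matrix of $(A,CA)$ have independent columns. Assumption \ref{as:dense} asks instead that its rows be independent. Our main result is that this is exactly what learning with a wrong model requires.

\begin{theorem}[Convergence to the Optimal Predictor]\label{thm:universal}\leavevmode
\begin{enumerate}
\item If Assumption \ref{as:dense} holds, then for every short-memory process and every $L(0)\in\cS$, gradient descent satisfies
\[
\lim_{t\to\infty}J(L(t))=J_* .
\]
\item If it fails, there is a short-memory moving-average process for which $\inf_{\cS}J>J_*$.
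\item For $p=1$, it holds if and only if $CA,CA^2,\ldots$ are linearly independent.
\end{enumerate}
\end{theorem}

For the sampled heat equation, $A=\operatorname{diag}(e^{-k^2})$ on $\ell^2$, part 3 applies to any sensor $C$ with infinitely many nonzero entries. A direct sum of $p$ single-output models of infinite order satisfies Assumption \ref{as:dense} with $p$ outputs.

To treat an arbitrary model, we define its \emph{mismatch} with the data as
\[
\eta=\inf_{N\in\cK}\ \sum_{k\ge1}k\,|\Gamma_k-N_k| .
\]
This is the distance from the autocovariance sequence to the free responses of the model and their limits. It vanishes when the model is correct, since then $\Gamma_k=CA^k\E[x_ty_t^\T]$. It also vanishes under Assumption \ref{as:dense}.

\begin{theorem}[Convergence Under Small Mismatch]\label{thm:mismatch}
Let $L(0)\in\cL_0$, and suppose that
\begin{equation}\label{eq:threshold}
\eta\le\frac{\varphi}{100}\Bigl(\frac{\varphi}{J_0}\Bigr)^{3/2}.
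\end{equation}
Then gradient descent satisfies
\[
\lim_{t\to\infty}J(L(t))=\inf_{\cS}J\le J_*+\frac{4J_0^3}{\varphi^4}\,\eta^2 .
\]
Moreover, all stationary points in $\cL_0$ have the same transfer function $h$.
\end{theorem}

The model enters only through $\eta$. Its dimension, its stability margin and its observability Gramian do not appear. For the initial gain $L(0)=0$ one may take $J_0=\Tr\Gamma_0$, so that the threshold is determined by the data. The next result shows that large finite-dimensional models meet the threshold automatically.

\begin{corollary}\label{cor:finite}
Fix the data, a level $J_0$ and a number $\bar\rho<1$. Let the model be a direct sum of $p$ finite-dimensional single-output models, each of order at least $n$, with $(A,CA)$ observable and $\rho(A)\le\bar\rho$. There are $c_1,c_2>0$, depending only on $\bar\rho$, such that
\begin{equation}\label{eq:etan}
\eta\le c_1\,p\,\Tr(\Gamma_0)\,e^{-c_2n}+\sum_{k>c_2n}k|\Gamma_k| .
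\end{equation}
Once $n$ is large enough for this to imply \eqref{eq:threshold}, the gradient flow from any $L(0)\in\cL_0$ converges at a geometric rate to the unique global minimizer of $J$.
\end{corollary}

If the data come from a stable finite-dimensional system, then $\Gamma_k$ decays exponentially. The limiting loss then exceeds that of the true Kalman filter by an amount exponentially small in $n$. On the other hand, some bound on the mismatch is necessary, even when $(A,CA)$ is observable.

\begin{example}[A spurious local minimum]\label{ex:spurious}
Take $\cX=\R$, $A=\frac12$ and $C=1$, and write $f=F(L)=(1-L)/2$. Then $r=(1-z/2)/(1-fz)$. Let
\[
|1-z/2|^2\,\Phi(z)=\sum_{k\in\mathbb Z}\bigl(-\tfrac34\bigr)^{|k|}z^{2k}+\tfrac1{20}(z+z^{-1}).
\]
The right side is at least $\frac17-\frac1{10}>0$, so Assumption \ref{as:data} holds. Summing a geometric series gives
\[
J=\frac{1}{1-f^2}\Bigl(\frac{4-3f^2}{4+3f^2}+\frac f{10}\Bigr),\qquad|f|<1 .
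\]
We have $J=1$ at $f=0$ and $J=\frac{52}{57}+\frac1{15}<1$ at $f=\frac12$. The gradient flow from $L=0$ therefore stays in a compact subset of $\{0<f<1\}$. Every point of that set is strictly worse than its mirror image $-f$.
\end{example}

We turn to the proofs. In infinite dimensions the level sets are not compact and the infimum need not be attained, so stationary points must be replaced by sequences. Put $M(L)=2+|L|$. We call a sequence $L_i\in\cL_0$ \emph{almost stationary} if
\[
|\nabla J(L_i)|\,M(L_i)\log M(L_i)\to0 .
\]
This is a logarithmic strengthening of a notion due to Cerami \cite{cerami}. We drop the index $i$ from the quantities $h,r,R,\Psi,M,\ldots$ attached to $L_i$, and take limits as $i\to\infty$. The central fact about such sequences is the following.

\begin{lemma}[The Whitening Lemma]\label{lem:whitening}
Along an almost stationary sequence, $\|R\|_2$ and $\|r\|_4$ are bounded, and $R=R'+R''$ with
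\[
\limsup\|R'\|_\infty\le\frac{\sqrt2\,J_0\,\eta}{\varphi},\qquad\|R''\|_2^2\,\log M\to0 .
\]
\end{lemma}

Its proof occupies Section \ref{sec:whitening}. We need two further lemmas. The first supplies almost stationary sequences.

\begin{lemma}\label{lem:descent}
Gradient descent from $L(0)\in\cL_0$ is defined for all time, and its trajectory contains an almost stationary sequence.
\end{lemma}

\begin{proof}
The iteration is well defined because $\cS$ is open and $J$ is smooth. The flow has length at most $\sqrt{tJ_0}$ on $[0,t)$, by Cauchy--Schwarz. At a finite terminal time it would have a limit in the closed set $\cL_0\subset\cS$, and could be continued.

Suppose that $|\nabla J|M\log M\ge c>0$ on the whole trajectory. Let $\ell(t)$ be $M(L(0))$ plus the distance traveled up to time $t$, so that $M(L(t))\le\ell(t)$. In both versions of the method, the loss falls by at least $\frac12|\nabla J|$ per unit of distance. Hence
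\[
J_0\ge\frac c2\int_{\ell(0)}^{\ell(t)}\frac{ds}{s\log s}.
\]
This integral diverges at infinity, so $\ell$ is bounded. Thus $|\nabla J|$ is bounded away from zero, and $L(t)$ converges to a point of $\cL_0$. The gradient is Lipschitz near that point, so for the iteration the steps $\alpha_t$ are also bounded away from zero. In both cases $J(L(t))\to-\infty$, a contradiction.
\end{proof}

The second lemma is the standard device of truncation by outer functions. We refer to \cite{garnett} for outer functions, and for M.~Riesz's theorem that $P_+$ is bounded on $L^4$.

\begin{lemma}\label{lem:cutoff}\leavevmode
\begin{enumerate}
\item Let $b_i\ge1$ be bounded functions with $b_i(\bar z)=b_i(z)$ and $\int\log b_i\to0$. There are scalar functions $\chi_i\in\cH^2$ with $|\chi_i|=1/b_i$ and $\|\chi_i-1\|_2\to0$.
\item Every bounded $v\in\cK$ is a limit in $L^4$ of elements of the range of $\cO$.
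\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, take the outer function with modulus $1/b_i$ and $\chi_i(0)=\exp(-\int\log b_i)$. It has real coefficients, and $\|\chi_i-1\|_2^2\le2-2\chi_i(0)\to0$.

For part 2, choose $v_i$ in the range of $\cO$ with $v_i\to v$ in $L^2$. Put $b_i=\max\{1,|v_i|/(1+\|v\|_\infty)\}$. Since $\log b_i\le|v_i-v|$, part 1 applies. The functions $\bar\chi_iv_i$ are uniformly bounded and tend to $v$ in $L^2$, hence in $L^4$. By Riesz's theorem $P_+(\bar\chi_iv_i)\to v$ in $L^4$. These functions lie in the range of $\cO$ by \eqref{eq:toeplitz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mismatch}]
We prove three facts about almost stationary sequences and then apply Lemma \ref{lem:descent}. These facts are unaffected by rescaling the data, so we take $\varphi=1$. Then $J_0\ge1$ and $I\preceq R_0\preceq J_0I$ on $\cL_0$.

Along an almost stationary sequence, split the circle into
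\[
G=\Bigl\{z\ \Big|\ |\Psi(z)|\le\frac1{16\sqrt{J_0}}\Bigr\}
\]
and its complement $G^c$. By Lemma \ref{lem:whitening} and \eqref{eq:threshold}, eventually $\|R'\|_\infty\le1/(64\sqrt{J_0})$. Then $|R''|\ge1/(64\sqrt{J_0})$ almost everywhere on $G^c$, and Chebyshev's inequality gives $\mu(G^c)\log M\to0$. Since $1\le\|h\|_\infty\le\sqrt p+\tau\|H\|M$, we conclude that
\begin{equation}\label{eq:badset}
\mu(G^c)\to0,\qquad\mu(G^c)\log\|h\|_\infty\to0,\qquad\int_{G^c}\Tr\Phi_\delta\to0 .
\end{equation}
The last limit uses the boundedness of $\|\Phi_\delta\|_2$. On $G$ we have
\begin{equation}\label{eq:goodset}
\tfrac12I\preceq\Phi_\delta\preceq2J_0I,\qquad hh^*\preceq2h\Phi_\delta h^*=2\Phi .
\end{equation}

\smallskip
\textbf{Step 1: Comparison with $J_*$.}
Let $\Omega=R_0^{-1/2}\Phi_\delta R_0^{-1/2}$, so that $\int\Omega=I$. As $\det h$ has no zero in the closed disk and $h(0)=I$, we have $\int\log|\det h|=0$. Formula \eqref{eq:szego} then gives
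\[
\log\det R_0-\log\det\Sigma=\int\bigl(\Tr(\Omega-I)-\log\det\Omega\bigr).
\]
On $G$, the eigenvalues $x$ of $\Omega$ are within $\frac1{16}$ of $1$, so $x-1-\log x\le(x-1)^2$. The integrand there is at most $|\Omega-I|^2\le|\Psi|^2$. On $G^c$ we use $\Omega\succeq I/(J_0\|h\|_\infty^2)$, which bounds the integrand by $\Tr\Phi_\delta+p\log(J_0\|h\|_\infty^2)$. By \eqref{eq:badset} and Lemma \ref{lem:whitening},
\[
\log\det R_0-\log\det\Sigma\le2\|R\|_2^2+o(1)\le4J_0^2\eta^2+o(1).
\]
The matrix $Q=R_0^{-1/2}\Sigma R_0^{-1/2}$ satisfies $0\prec Q\preceq I$. Therefore
\begin{equation}\label{eq:step1}
J(L_i)-J_*=\Tr\bigl(R_0(I-Q)\bigr)\le J_0\Tr(I-Q)\le-J_0\log\det Q\le4J_0^3\eta^2+o(1).
\end{equation}

\smallskip
\textbf{Step 2: A limiting filter.}
We claim that for every almost stationary sequence $\tilde L_i$ there are $h^\flat,r^\flat\in\cH^2$ with
\begin{equation}\label{eq:limit}
h^\flat-I\in\cK,\qquad h^\flat h^{\flat*}\preceq2\Phi,\qquad r^\flat h^\flat=I,\qquad
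J^\flat:=\int\Tr(r^\flat\Phi r^{\flat*})\le\limsup J(\tilde L_i).
\end{equation}
By \eqref{eq:badset}, part 1 of Lemma \ref{lem:cutoff} applies to the function equal to $1$ on $G$ and to $\|h\|_\infty$ on $G^c$. Let $\chi$ be the resulting cutoff. Then $|\chi h|\le1$ on $G^c$, while $h$ is uniformly bounded on $G$ by \eqref{eq:goodset}. It follows that
\begin{equation}\label{eq:chi}
(\chi h)(\chi h)^*\preceq2\Phi,\qquad\|\chi h-\mathbf 1_Gh\|_2\to0,\qquad\|\bar\chi h-\mathbf 1_Gh\|_2\to0 .
\end{equation}
Pass to a subsequence along which $\chi h\to h^\flat$ and $r\to r^\flat$ weakly in $\cH^2$. Then $h^\flat(0)=I$. By \eqref{eq:chi}, $h^\flat-I$ is the weak limit of $P_+(\bar\chi h)$, which lies in the range of $\cO$ by \eqref{eq:toeplitz}. So $h^\flat-I\in\cK$.

The condition $gg^*\preceq2\Phi$ defines a closed convex set of functions $g$, so it passes to the weak limit. Weak convergence implies pointwise convergence in the open disk, where $r\chi h=\chi I\to I$. Hence $r^\flat h^\flat=I$ in the disk, and so almost everywhere on the circle. The bound on $J^\flat$ follows from weak lower semicontinuity.

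\smallskip
\textbf{Step 3: Comparison with a limiting filter.}
Fix $h^\flat,r^\flat$ as in \eqref{eq:limit}, and let $L_i$ be any almost stationary sequence, with its own $G$ and $\chi$. Set
\[
U=rh^\flat,\qquad D=U^{-1}-I=r^\flat h-I .
\]
Then $r^\flat\Phi r^{\flat*}=(I+D)\Phi_\delta(I+D)^*$ and $D=-(U-I)+UD^2$. On $G$ we have $UU^*\preceq2\Phi_\delta\preceq4J_0I$. Hence, on $G$,
\[
|\Tr(UD^2\Psi)|\le\tfrac18|D|^2,\qquad\Tr(D\Phi_\delta D^*)\ge\tfrac12|D|^2 .
\]
Expanding the product, we obtain on $G$ the pointwise inequality
\begin{equation}\label{eq:pointwise}
\Tr(r^\flat\Phi r^{\flat*})\ge\Tr\Phi_\delta+2\re\Tr(DR_0)-2\re\Tr\bigl((U-I)\Psi\bigr)+\tfrac14|D|^2 .
\end{equation}
We integrate it over $G$. The left side contributes at most $J^\flat$. The first term on the right contributes $J(L_i)-o(1)$, by \eqref{eq:badset}. The second contributes $o(1)$, since \eqref{eq:chi} gives
\[
\int_GD=\int r^\flat\chi h-I+o(1)=(\chi(0)-1)I+o(1)\to0 .
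\]
In the third term, $\|U-I\|_4$ and $\|\Psi\|_2$ are bounded. By H\"older's inequality we may integrate over the whole circle at a cost of $O(\mu(G^c)^{1/4})$. Given $\epsilon>0$, part 2 of Lemma \ref{lem:cutoff} provides a fixed $V$ with $\|h^\flat-I-\cO V\|_4\le\epsilon$. Since $U-I=r(h^\flat-I-\cO L_i)$, formula \eqref{eq:gradient} yields
\[
\Bigl|\int\Tr\bigl((U-I)\Psi\bigr)\Bigr|\le\tfrac12\bigl|\langle\nabla J(L_i),V-L_i\rangle\bigr|+\epsilon\|r\|_4\|\Psi\|_2 .
\]
The inner product tends to zero by almost stationarity, and $\epsilon$ is arbitrary. So the third term also contributes $o(1)$, and
\begin{equation}\label{eq:step3}
J^\flat\ge J(L_i)+\tfrac14\int_G|D|^2-o(1).
\end{equation}

\smallskip
\textbf{Step 4: Conclusion.}
Let $\tilde L\in\cL_0$ be arbitrary. By Lemma \ref{lem:descent}, choose almost stationary sequences $L_i$ and $\tilde L_i$ on the trajectories starting from $L(0)$ and $\tilde L$. The loss is nonincreasing along both trajectories. Hence \eqref{eq:step3} and \eqref{eq:limit} give
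\[
\lim_{t\to\infty}J(L(t))\le\limsup J(L_i)\le J^\flat\le J(\tilde L).
\]
So the limit equals $\inf_{\cS}J$, and \eqref{eq:step1} bounds it as claimed.

Finally, let $L,\tilde L\in\cL_0$ be stationary points, with transfer functions $h,\tilde h$. Constant sequences at these points are almost stationary. For them $\mu(G^c)=0$ and $h^\flat=\tilde h$, so \eqref{eq:step3} reads $J(\tilde L)\ge J(L)+\frac14\|\tilde h^{-1}h-I\|_2^2$. Exchanging the two points and adding gives $h=\tilde h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Part 1 is the case $\eta=0$ of Theorem \ref{thm:mismatch}, with $J_0=J(L(0))$.

For part 2, suppose $\cK\ne\cH_0^2$. Then some monomial $Wz^k$, with $k\ge1$ and $|W|=1$, lies outside $\cK$. Let $g=I+\epsilon Wz^k$ with $0<\epsilon<1$, and let $\Phi=gg^*$. This moving-average process has $J_*=p$, $J(0)=p+\epsilon^2$ and $\eta\le k\epsilon$, and we may take $\varphi=(1-\epsilon)^2$. For small $\epsilon$, condition \eqref{eq:threshold} holds with $J_0=J(0)$. Steps 2--4 above, with $L(0)=0$ and $\tilde L=L(t)$, show that all almost stationary sequences in $\cL_0$ satisfy $J(L_i)\to\inf_{\cS}J$. Step 2 therefore gives $h^\flat\in I+\cK$ with
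\[
\inf_{\cS}J\ge\|r^\flat g\|_2^2=p+\|r^\flat g-I\|_2^2 .
\]
Since $g\notin I+\cK$, we have $g\ne h^\flat$, and the right side exceeds $p$.

Part 3 is a form of a dichotomy of Douglas, Shapiro and Shields \cite{dss}. A finite linear relation among the $CA^k$ clearly violates Assumption \ref{as:dense}. Conversely, suppose $Cf(A)=0$ for a nonzero scalar $f\in\cH_0^2$. Write $f=qg$, where the real polynomial $q$ collects the finitely many zeros of $f$ in $|z|\le\rho(A)$. Then $g(A)$ is invertible, so $Cq(A)=0$. As $q(0)=0$, this is a finite relation among $CA,CA^2,\ldots$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Consider one single-output block, of order $d\ge n$, with state matrix $A_1$. By observability, its free responses are all the functions $z\pi(z)/\det(I-zA_1)$ with $\deg\pi<d$. These form the orthogonal complement of $\Theta\cH_0^2$ in the scalar space $\cH_0^2$, where $\Theta$ is the Blaschke product whose zeros are the eigenvalues of $A_1$. So $z^k$ differs from a free response by
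\[
\Theta P_+(\bar\Theta z^k)=\sum_{j<k}\Theta_j\,z^{k-j}\,\Theta .
\]
On $|z|=\frac12$, each factor of $\Theta$ has modulus at most $\theta=(1+2\bar\rho)/(2+\bar\rho)<1$. Cauchy's estimate gives $|\Theta_j|\le2^j\theta^d$. On the unit circle $|\Theta''|=O(d^2)$, so $\sum_j(1+j)|\Theta_j|=O(d^2)$ by Cauchy--Schwarz. The implied constants depend only on $\bar\rho$.

In the weighted norm that defines $\eta$, the distance from $z^k$ to the free responses is therefore $O(2^kd^2\theta^d)=O(2^ke^{-2c_2n})$ for a suitable $c_2>0$. Approximating each entry of $\Gamma_kz^k$ in this way for $k\le c_2n$, and using $|\Gamma_k|\le\Tr\Gamma_0$, gives \eqref{eq:etan}.

We next check that $\cL_0$ is compact. Pointwise $\|h\|\le|\det h|\,|r|^{p-1}$, so $\int\log\|h\|$ is bounded above on $\cL_0$. Each entry of $\det(I-zA)h(z)$ is a polynomial of degree at most $\dim\cX$. By Mahler's inequality \cite{mahler}, the coefficients of a polynomial $\pi$ have modulus at most $2^{\deg\pi}\exp\int\log|\pi|$. Thus $h$ is bounded on $\cL_0$, and so is $L$, because $\cO$ is injective. Closedness was shown in Lemma \ref{lem:basic}.

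Now assume \eqref{eq:threshold}. By Theorem \ref{thm:mismatch} and injectivity of $\cO$, the global minimizer is the only stationary point in the compact set $\cL_0$. The flow therefore converges to it. At that point $\mu(G^c)=0$, so $\|\Psi\|_\infty\le\varphi/16$. For $V\neq0$ and $v=r\,\cO V$, the quadratic term in the expansion of $J(L+V)$ is
\[
\int\Tr(v\Phi_\delta v^*)+2\re\int\Tr(v^2\Psi)\ge\bigl(\varphi-3\|\Psi\|_\infty\bigr)\|v\|_2^2>0 .
\]
The Hessian is positive definite, so the convergence is geometric.
\end{proof}

\section{The Whitening Lemma}\label{sec:whitening}

It remains to prove Lemma \ref{lem:whitening}. Two obstacles explain the form it takes.
\begin{itemize}
\item Nearly white innovations and a small gradient do not imply a small loss. Take white scalar data, $\Phi=1$, and let $A$ be half the left shift on $\ell^2$, with $C$ reading the first coordinate. Every polynomial $h$ with $h(0)=1$ and no zero in the closed disk arises from a gain in $\cS$. By the Fej\'er--Riesz theorem, $\Phi_\delta=|h|^{-2}$ can then be made close to $2$ except for a deep notch on an arbitrarily short arc. Along such gains $\|R\|_2\to0$ and $\nabla J\to0$, yet $J\to2J_*$.
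\item A notch can have logarithmic depth of order $\log M$, so ruling it out means showing that its width is $o(1/\log M)$. A mean-square estimate $\|R\|_2=O(\eta)$ bounds the width only by $O(\eta^2)$, which is of no use when the gain is unbounded.
\end{itemize}

The effect of the mismatch must therefore be bounded at every frequency. The following observation makes this possible. Let $B$ be the backward shift on $\cH_0^2$, given by $(Bf)_k=f_{k+1}$ for $k\ge1$. Here the coefficients may lie in any real Hilbert space.

\begin{lemma}\label{lem:band}
Let $\cV$ be a closed subspace of $\cH_0^2$ with $B\cV\subset\cV$, and let $\Pi$ be the orthogonal projection onto it. If $m\ge1$ and $B^mf\in\cV$, then
\[
\|f-\Pi f\|_\infty\le\sqrt{2m}\,\|f-\Pi f\|_2 .
\]
\end{lemma}

\begin{proof}
Let $g=f-\Pi f$. For $j\ge0$, the Fourier coefficients of $|g|^2$ of index $\pm j$ equal $\langle B^jg,g\rangle$. They vanish for $j\ge m$, because then $B^jg\in\cV$ while $g\perp\cV$. The remaining $2m-1$ coefficients have modulus at most $\|g\|_2^2$.
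\end{proof}

We would like to apply this to the closed-loop responses $r\,\cO V$. But the map $V\mapsto r\,\cO V$ need not be bounded below, so the gradient does not control the projection of $R$ onto its range. We repair this by adding a small multiple of the state as a second output.

\begin{proof}[Proof of Lemma \ref{lem:whitening}]
We again take $\varphi=1$, so that $\|r\|_2\le\sqrt{J_0}$. Choose positive numbers $\epsilon=\epsilon_i\to0$ with $|\nabla J|M\log M\le\epsilon^2$, and put
\[
\lambda=\frac{\epsilon}{M\sqrt{\log M}} .
\]
Note that $\lambda M\to0$.

\smallskip
\textbf{Step 1: An auxiliary system.}
For $V:\R^p\to\cX$ and $v\in\cH_0^2$, consider
\[
\xi_1=V,\qquad\xi_{k+1}=F\xi_k-Lv_k,\qquad\zeta_k=H\xi_k+v_k\qquad(k\ge1).
\]
Define $Y(V,v)=(\zeta,\lambda\xi)$, an element of $\cH_0^2$ whose coefficients map $\R^p$ to $\R^p\oplus\cX$. By \eqref{eq:closedloop}, and because $\xi_{k+1}=A\xi_k-L\zeta_k$,
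\begin{equation}\label{eq:aux}
\zeta=r(v+\cO V),\qquad\|\xi\|_2\le\tau\bigl(|V|+M\|\zeta\|_2\bigr).
\end{equation}

Let $\cV$ be the set of all $Y(V,0)$. It is a closed subspace, since $\|Y(V,0)\|_2\ge\lambda|V|$. It is invariant under $B$, since $BY(V,0)=Y(FV,0)$. With $\Pi$ the projection onto $\cV$, define the bounded linear map
\[
\Lambda v=(I-\Pi)Y(0,v).
\]
Then $\Lambda v=(I-\Pi)Y(V,v)$ for every $V$.

If $v$ is a polynomial of degree at most $m$, the system runs freely after time $m$, so $B^mY(0,v)\in\cV$. Lemma \ref{lem:band} and \eqref{eq:aux} then give, for every $V$,
\begin{equation}\label{eq:poly}
\|\Lambda v\|_\infty\le\sqrt{2m}\,\Bigl((1+\tau\lambda M)\,\|r(v+\cO V)\|_2+\tau\lambda|V|\Bigr).
\end{equation}
For general $v$, we apply this with $V=0$ to each monomial $v_kz^k$ and sum:
\begin{equation}\label{eq:sum}
\|\Lambda v\|_\infty\le(1+\tau\lambda M)\sqrt{J_0}\,\|v\|_*,\qquad\text{where}\quad\|v\|_*:=\sum_{k\ge1}\sqrt{2k}\,|v_k| .
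\end{equation}
We also record that for $f\in\cH_0^2$ and $g\in\cH^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:hankel}
\|P_+(fg^*)\|_*\le\sum_{m\ge1}|f_m|\sum_{k=1}^m\sqrt{2k}\,|g_{m-k}|\le\sqrt2\,\|g\|_2\sum_{m\ge1}m|f_m| .
\end{equation}

\smallskip
\textbf{Step 2: The splitting.}
Write $\Gamma=P_+\Phi$, so that the function $u$ of Theorem \ref{thm:gradient} is $P_+(\Gamma r^*)$. By \eqref{eq:R} and \eqref{eq:aux}, we have $Y(-V_L,u)=(R,\lambda\xi)$ for the corresponding state $\xi$. Hence
\[
(R,\lambda\xi)=\Lambda u+\Pi(R,\lambda\xi).
\]
Let $R'$ and $R''$ be the first components of the two terms on the right. By \eqref{eq:sum}, \eqref{eq:hankel} and Assumption \ref{as:data}, $\|R'\|_\infty$ is bounded.

To estimate $R''$, we use \eqref{eq:gradient}:
\[
\|\Pi(R,0)\|_2=\sup_{V\ne0}\frac{\langle R,r\,\cO V\rangle}{\|Y(V,0)\|_2}\le\frac{|\nabla J|}{2\lambda}\le\frac{\epsilon}{2\sqrt{\log M}} .
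\]
Moreover $|V_L|\le\tau M(J_0+\|R\|_2)$, so \eqref{eq:aux} gives $\|\lambda\xi\|_2\le2\tau^2\lambda M(J_0+\|R\|_2)$. Together,
\begin{equation}\label{eq:Rpp}
\|R''\|_2\le\frac{\epsilon}{\sqrt{\log M}}\Bigl(\frac12+2\tau^2\bigl(J_0+\|R\|_2\bigr)\Bigr).
\end{equation}
Since $\|R\|_2\le\|R'\|_\infty+\|R''\|_2$ and $\epsilon\to0$, it follows that $\|R\|_2$ is bounded. Then \eqref{eq:Rpp} shows that $\|R''\|_2^2\log M\to0$. Also $|r|^2\le\Tr\Phi_\delta$ pointwise, so $\|r\|_4$ is bounded.

\smallskip
\textbf{Step 3: Elements of $\cK$ do not contribute.}
We claim that $\|\Lambda s\|_\infty\to0$ for every fixed $s\in\cK$ with $\|s\|_*<\infty$. Let $s^{(m)}$ be the truncation of $s$ to degree $m$. Then
\[
\sqrt{2m}\,\|s-s^{(m)}\|_\infty\le\|s-s^{(m)}\|_* .
\]
As $s$ is bounded, Lemma \ref{lem:cutoff} provides $V$, depending on $m$ but not on $i$, with $\|s+\cO V\|_4\le1/m$. For this $V$,
\[
\|r(s^{(m)}+\cO V)\|_2\le\frac{\|r\|_4}m+\sqrt{J_0}\,\|s-s^{(m)}\|_\infty .
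\]
Apply \eqref{eq:poly} to $s^{(m)}$ and \eqref{eq:sum} to $s-s^{(m)}$. Since $\lambda M\to0$,
\[
\limsup_{i\to\infty}\|\Lambda s\|_\infty\le\sqrt{2/m}\,\sup_i\|r\|_4+2\sqrt{J_0}\,\|s-s^{(m)}\|_* .
\]
The right side tends to zero as $m\to\infty$, which proves the claim.

\smallskip
\textbf{Step 4: The bound on $R'$.}
Pass to a subsequence that realizes $\limsup\|R'\|_\infty$ and along which $r$ converges weakly to some $g\in\cH^2$. Then $\|g\|_2\le\sqrt{J_0}$, and the coefficients of $r$ converge to those of $g$. By \eqref{eq:hankel} and dominated convergence, $\|u-P_+(\Gamma g^*)\|_*\to0$.

Let $N\in\cK$ satisfy $\sum_kk|\Gamma_k-N_k|<\infty$, and put
\[
s=P_+(Ng^*)=\sum_{j\ge0}(B^jN)\,g_j^\T .
\]
The series converges in $L^2$, because $\sum_j\|B^jN\|_2\le\sum_kk|N_k|<\infty$. The space $\cK$ is invariant under $B$ and under right multiplication by constant matrices, so $s\in\cK$. Also $\|s\|_*<\infty$ by \eqref{eq:hankel}. Now write
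\[
u=\bigl(u-P_+(\Gamma g^*)\bigr)+s+P_+\bigl((\Gamma-N)g^*\bigr).
\]
The images of the first two terms under $\Lambda$ tend to zero uniformly, by \eqref{eq:sum} and Step 3. For the last term we use \eqref{eq:sum} and \eqref{eq:hankel}. This gives
\[
\limsup\|R'\|_\infty\le\limsup\|\Lambda u\|_\infty\le\sqrt2\,J_0\sum_{k\ge1}k|\Gamma_k-N_k| .
\]
Taking the infimum over $N$ completes the proof.
\end{proof}

\section{Conclusion}

We have answered the three questions of Section \ref{sec:setting}. First, gradient descent on the gain learns the optimal predictor of every short-memory process exactly when the observability operator of the model has dense range. Second, on any stable model it reaches the infimum of the loss once the mismatch is below a threshold set by the data and the initial loss. Third, finite-dimensional models in which each output has enough poles of its own meet this threshold wherever those poles lie in a fixed smaller disk.

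The results concern the exact loss and the prediction of outputs. They make no claim about state estimates, which have no meaning for a wrong model, and they give no rate in infinite dimensions. It remains open whether a stochastic gradient recursion on a single trajectory has the same limit. We also do not know whether the condition $\sum_kk|\Gamma_k|<\infty$ can be weakened to boundedness of the spectral density.

\end{document}
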